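# A Square-Root Law for Remote Estimation with Hybrid ARQ and the Price of Ignoring the Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that reports an unstable linear process over a hybrid automatic repeat request (HARQ) link must decide, after each failure, whether to retransmit or to send a new estimate. We ask how much this decision can gain over always retransmitting, and what the sensor must know to obtain the gain. We answer on a logarithmic scale, as the spectral radius approaches the stability limit of the link. We assume semisimple dominant modes, error probabilities that are positive and nonincreasing in the attempt number, and policies that do not inspect measurement values.

Let $S(n)$ be the probability that a packet fails $n$ times. The optimal mean squared error (MSE) is the always-retransmit MSE raised to the power $1/2+o(1)$ if and only if $\ln S(2n)/\ln S(n)\to2$. We also find the exponent whenever $-\ln S$ is regularly varying.

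Now let the policy be chosen without knowledge of the process and use only acknowledgments. If $\kappa=\lim\ln(S(n)^2/S(2n))/\ln n$ exists, the best worst-case exponent is $1-1/(2+2\kappa)$. This equals $1$ for i.i.d. Rayleigh fading with threshold decoding, yet on that channel knowledge of past gains brings the exponent arbitrarily close to $1/2$. Finally, on links with two error levels, the age-optimal policy has an exponent that exceeds $1$ and can be arbitrarily large.

## I. Introduction

Wireless control requires a receiver to track an unstable process over an unreliable link. The estimation error grows exponentially with the age of information (AoI), so rare long outages can dominate its mean. HARQ shortens outages by combining the attempts of a packet, but a packet that needs many attempts is stale on arrival.

Huang, Liu, Shirvanimoghaddam, Li and Vucetic [1], extending [2], formulated the choice between a retransmission and a new packet as a Markov decision process (MDP). Besides the MSE-optimal policy, their analysis uses two policies that ignore the process. The *persistent policy* retransmits every packet until it is decoded, and it yields their stability condition. The *delay-optimal policy*, based on [3], minimizes the average AoI and serves as their benchmark. Their simulations show gains of 10% and 33% over this benchmark, measured above a baseline MSE.

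Later work optimized the HARQ scheme itself [4] and derived the structure of finite-horizon policies that use the measurement values [5]. In the AoI literature, abandoning a packet is called preemption. Cutoffs on the service time are studied in [6], [7], and thresholds that also use the receiver's age in [8]. Li, İnce and Uysal [9] give optimality equations and algorithms for general service times, for age costs of polynomial growth and for tail risks. Exponential age costs without feedback are treated in [10]. To our knowledge, these works do not determine how the optimal MSE scales relative to that of simpler policies.

We therefore ask: *how large is the gain of MSE-optimal retransmission control, and can a sensor obtain it without knowing the process?* The second question resembles the one that Luby, Sinclair and Zuckerman [11] posed for restarting randomized algorithms. There the running-time distribution is unknown. Here the distribution is known and the cost is not.

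We express the MSE of a policy as a power of the MSE of the persistent policy, in the limit where the process approaches the stability boundary. Under Assumptions 1 and 2 below, the contributions are as follows.

- We characterize the links on which the optimal exponent is $1/2$, the smallest possible value. A policy with one explicit parameter attains it. For links with regularly varying $-\ln S$, we give the exponent in closed form.
- For links whose restart index $\kappa$ exists, we determine the best worst-case exponent of a process-blind policy that uses only acknowledgments. The converse covers randomized and history-dependent policies.
- For two-level links, we find the exact growth order of the MSE under the delay-optimal policy. It is worse than that of the persistent policy.
- For i.i.d. Rayleigh fading with threshold decoding, we show that knowing either the process or the past channel gains suffices to approach the exponent $1/2$. With neither, the best worst-case exponent is $1$.

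Section II gives the model and Section III formulates the problem. Sections IV and V treat optimal and process-blind policies on the static channel. Section VI treats fading, and Section VII concludes.

*Notations:* $\rho(\cdot)$ is the spectral radius. We write $x\asymp y$ if $x/y$ lies between two positive constants, and $x\sim y$ if $x/y\to1$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the link and on parameters held fixed, but not on the spectral radius.

## II. System Model

### A. Dynamic Process and State Estimation

As in [1], the process is
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf C\mathbf x_k+\mathbf v_k,$$
with independent white Gaussian noises of covariances $\mathbf Q_w$ and $\mathbf Q_v$. The sensor runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_0$. Let $q_k\ge1$ be the age, at the beginning of slot $k$, of the freshest sensor estimate held by the receiver. The receiver's MSE is $c(q_k)$, where
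$$c(q)=\operatorname{Tr}\big(\mathbf A^q\bar{\mathbf P}_0(\mathbf A^q)^T\big)+\sum_{i=0}^{q-1}\operatorname{Tr}\big(\mathbf A^i\mathbf Q_w(\mathbf A^i)^T\big).$$

**Assumption 1.** $\mathbf A=\sqrt\alpha\,\mathbf A_0$, where $\alpha=\rho^2(\mathbf A)>1$ varies and $\mathbf A_0$, $\mathbf C$, $\mathbf Q_w\succ0$, $\mathbf Q_v\succ0$ are fixed. The pair $(\mathbf A_0,\mathbf C)$ is observable, and the eigenvalues of $\mathbf A_0$ of modulus one are semisimple.

Then $\|\mathbf A^i\|^2\asymp\alpha^i$. Also, $\operatorname{Tr}\bar{\mathbf P}_0$ is bounded by a polynomial in $\alpha$, because this holds for the least-squares estimate from the last $\dim\mathbf x_k$ measurements. Hence, uniformly in $q$ and for $\alpha$ bounded away from one,
$$\ln c(q)=q\ln\alpha+O(\ln\alpha).\tag{1}$$

### B. HARQ-Based Communication

The sensor makes one attempt per slot and receives immediate, error-free ACK/NACK feedback. After an ACK it starts a new packet, which carries its current estimate. After a NACK it either retransmits, or abandons the packet for good and starts a new one.

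Given the past, the $r$th attempt of a packet fails with probability $g(r)$. If this attempt is made in slot $k$, then $q_{k+1}=r$ on success and $q_{k+1}=q_k+1$ on failure. In both cases $q_{k+1}\le q_k+1$. This is the static-channel model of [1], on which we impose monotonicity.

**Assumption 2.** The sequence $g$ is positive and nonincreasing, and $\Lambda\triangleq\lim_r g(r)<1$.

Let $T$ be the number of attempts that a packet needs, and put
$$S(n)=\mathbb P[T>n]=\prod_{r=1}^n g(r),\qquad p(r)=\mathbb P[T=r],\qquad I(n)=-\ln S(n).$$
Extend $I$ to $[0,\infty)$ by linear interpolation. It is convex, vanishes at zero, and eventually grows at least linearly. In particular, $S(m+n)\le S(m)S(n)$.

Let $r_0=\min\{r:g(r)<1\}$. Slot 1 follows an ACK, and $q_1=r_0$.

We use three examples, and add Rayleigh fading in Section VI.

- *Two-level link:* $g(1)=\Lambda'$ and $g(r)=\Lambda$ for $r\ge2$, where $0<\Lambda<\Lambda'<1$. Links of this form serve as bounds in the stability proofs of [1].
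- *Erasure link* [12]: slots are erased independently with probability $\Lambda\in(0,1)$, and decoding needs $k_0$ unerased slots. Then $T$ is negative binomial, $g$ is nonincreasing, and $S(n)\asymp n^{k_0-1}\Lambda^n$.
- *Geometric-error link* [3]: $g(r)=g(1)z^{r-1}$ with $0<z<1$.

### C. Performance Metric

A policy $\pi$ may depend on the whole feedback history and on an independent random seed, but not on the measurement values. Define
$$J_\pi(\alpha)=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[\alpha^{q_k}],\qquad J^*(\alpha)=\inf_\pi J_\pi(\alpha).$$
By (1), the logarithm of the long-term average MSE is $\ln J_\pi+O(\ln\alpha)$, uniformly in $\pi$.

## III. Transmission Control: Analysis and Problem Formulation

### A. Plans and Budgets

Condition on the seed, and suppose that a packet starts in slot $k$. Its *plan* is the set of $j\ge1$ such that a new packet would start in slot $k+j$ if all attempts from slot $k$ on failed. Its *budget* is the smallest element of the plan, or $\infty$ if the plan is empty. Both are determined when the packet starts.

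The probability of a run of failures is a product of values of $S$, one for each packet. Thus, given the history at a packet start,
$$\mathbb P[\text{the next }n\text{ attempts fail}]\ge
\begin{cases}S(n)&\text{always},\\ S(j)S(n-j)&\text{if the plan contains }j\le n.\end{cases}\tag{2}$$

The MDP state is $(u,q)$, where $u$ counts the failed attempts of the pending packet and $u=0$ after an ACK. The initial state is $s_0=(0,r_0)$.

Suppose that a stationary policy makes $s_0$ positive recurrent, with stationary law $\varpi$ and age marginal $f$. At every time the law of the state is at most $\varpi/\varpi(s_0)$. Dominated convergence, or Fatou's lemma if the sum is infinite, gives
$$J_\pi(\alpha)=\sum_n\alpha^nf(n).\tag{3}$$

### B. The Persistent Policy

Let $\psi$ be the policy that never abandons a packet. Define
$$M=M(\alpha)=\sum_{n\ge0}\alpha^nS(n),\qquad \Sigma(n)=\sum_{r=1}^np(r)S(n-r).$$
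Then $\mathbb E[\alpha^T]=1+(\alpha-1)M\le\alpha M$ and $\sum_n\alpha^n\Sigma(n)=M\,\mathbb E[\alpha^T]$.

**Proposition 1.** Every policy satisfies $\mathbb P[q_k>n]\ge S(n)$ for $k>n$. Moreover,
$$J^*\ge\mathbb E[\alpha^T],\qquad J_\psi=\frac{M\,\mathbb E[\alpha^T]}{\mathbb E[T]}.$$

*Proof.* We have $q_k>n$ unless a packet started in slots $k-n,\dots,k-1$ is decoded before slot $k$. Apply (2) at the first start in this window, if there is one. This proves the tail bound, and the bound on $J^*$ follows by summation. Under $\psi$, starts form a renewal process of rate $1/\mathbb E[T]$. Hence $f(n)=\Sigma(n)/\mathbb E[T]$, and (3) applies. ∎

### C. Problem Formulation

Put $\alpha_c=1/\Lambda\in(1,\infty]$. Since $g(r)\downarrow\Lambda$, the quantities $M$, $J^*$ and $J_\psi$ are finite exactly when $\alpha<\alpha_c$, and they diverge as $\alpha\uparrow\alpha_c$. In this limit
$$\ln\alpha=o(\ln M),\qquad \ln J_\psi\sim2\ln M.\tag{4}$$
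When $\alpha_c=\infty$, the first relation follows from $M\ge\alpha^nS(n)$ for every $n$.

We study the exponents
$$\chi_\pi(\alpha)=\frac{\ln J_\pi(\alpha)}{\ln J_\psi(\alpha)},\qquad \chi^*(\alpha)=\frac{\ln J^*(\alpha)}{\ln J_\psi(\alpha)}.$$
All limits in $\alpha$ are taken as $\alpha\uparrow\alpha_c$. By (1) and (4), they are unchanged if $J$ is replaced by the average MSE. Proposition 1 gives $\liminf\chi^*\ge1/2$.

A *process-blind* policy may depend on the link but is the same for all $\alpha$. The best exponent that such a policy can guarantee is
$$\chi_{\rm blind}=\inf_\pi\ \limsup_{\alpha\uparrow\alpha_c}\chi_\pi(\alpha).$$

## IV. Optimal Policy: Static Channel

### A. Ladder Policies

A *ladder* is a finite or infinite sequence of ages $b_1<b_2<\cdots$, called rungs, with $b_1>r_0$ and $b_{i+1}-b_i\ge r_0$. After a NACK, the ladder policy starts a new packet exactly when the current age is a rung. The rung that matters most for a given process is
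$$b(\alpha)=\Big\lceil\frac{\ln M(\alpha)}{\ln\alpha}\Big\rceil,$$
which tends to infinity by (4).

### B. Optimal Policy: The Square-Root Law

**Theorem 1.** Under Assumptions 1 and 2, $\chi^*(\alpha)\to1/2$ if and only if
$$\lim_{n\to\infty}\frac{\ln S(2n)}{\ln S(n)}=2.\tag{5}$$
In that case, the ladder policy with the single rung $b(\alpha)$ also has an exponent tending to $1/2$.

*Proof.* See Appendix B. ∎

**Remark 1.** The persistent policy pays a factor of about $M$ twice: once for the age of the delivered packet, and once for the wait for its successor. With a rung at $b$, a packet can take more than $b$ attempts only if it starts at an age of at least $b$. Under (5), such ages have probability at most $M^{-1+o(1)}$, which cancels one factor.

Every link with an error floor $\Lambda>0$ satisfies (5), since then $I(n)\sim n\ln(1/\Lambda)$.

### C. Optimal Policy: Faster Error Decay

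**Theorem 2.** Under Assumptions 1 and 2, suppose that $I(\lambda x)/I(x)\to\lambda^\nu$ as $x\to\infty$ for all $\lambda>0$, where $\nu>1$. Put $s=1-2^{1/\nu-1}$. Then
$$\lim\chi^*(\alpha)=1-\frac{(\nu-1)^{\nu-1}}{(2\nu)^\nu\,(1-s^\nu)}.$$

*Proof.* See Appendix C. ∎

**Remark 2.** Convexity rules out $\nu<1$, and Theorem 1 covers $\nu=1$. The geometric-error link has $\nu=2$, so its exponent is $(55-2\sqrt2)/56\approx0.932$, whatever $g(1)$ and $z$ are.

## V. Process-Blind Policies: Static Channel

### A. The Best Process-Blind Exponent

Restarting halfway through a run of $2n$ failures multiplies its probability by $S(n)^2/S(2n)$. We define the *restart index* as
$$\kappa=\lim_{n\to\infty}\frac{\ln\big(S(n)^2/S(2n)\big)}{\ln n}\in[0,\infty].$$

**Theorem 3.** Under Assumptions 1 and 2, if $\kappa$ exists, then
$$\chi_{\rm blind}=1-\frac1{2(1+\kappa)}.$$
The infimum is attained by an infinite ladder when $\kappa<\infty$, and by $\psi$ when $\kappa=\infty$.

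*Proof.* See Appendix D. ∎

**Remark 3.** If a policy lets a positive fraction of its packets run without limit, it pays for stale deliveries as $\psi$ does. Otherwise it must restart after arbitrarily long runs of failures, and each such restart is badly timed for some process. The theorem concerns the worst case over processes, so a fixed policy may still do well at particular values of $\alpha$.

### B. The Delay-Optimal Policy

**Theorem 4.** Under Assumption 1, consider the two-level link, and put
$$\epsilon=1-\Lambda\alpha,\qquad \gamma=\frac{\ln(\Lambda'/\Lambda)}{\ln(1+\Lambda'-\Lambda)}>1.$$
A stationary deterministic policy that minimizes the average AoI exists. Every such policy $\pi$ satisfies $J_\pi\asymp\epsilon^{-1-\gamma}$ as $\epsilon\downarrow0$. Hence $\chi_\pi\to(1+\gamma)/2>1$.

*Proof.* See Appendix E. ∎

**Remark 4.** Take $\Lambda'=0.2$ and $\Lambda=0.1$. The optimal, persistent and delay-optimal MSEs grow as $\epsilon^{-1-o(1)}$, $\epsilon^{-2}$ and approximately $\epsilon^{-8.27}$, respectively. Since $\gamma\to1/\Lambda$ as $\Lambda'\downarrow\Lambda$, the last exponent is unbounded over two-level links.

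## VI. Process-Blind Policies: Fading Channel

### A. Without Channel State Information

Let the power gains $h_k$ be i.i.d. exponential with mean one, and let the coding rate be $R>0$. We use threshold decoding, which is the long-block limit of the error model of [1]. A packet is decoded once the sum of $X_k$ over its attempts reaches $\theta$, where
$$\begin{aligned}
&X_k=h_k, &&\theta=(2^R-1)/\mathsf{SNR}&&\text{for chase combining},\\
&X_k=\ln(1+\mathsf{SNR}\,h_k)/\mathsf{SNR}, &&\theta=R\ln2/\mathsf{SNR}&&\text{for incremental redundancy}.
\end{aligned}$$

In both cases $X_k$ has a positive, smooth, log-concave density $\varphi$ on $[0,\infty)$, with $\varphi(0)=1$. Thus $|\ln\varphi(x)|\le Cx$ on $[0,2\theta]$. Integration over a simplex gives, uniformly in $n\ge0$ and $0<x\le2\theta$,
$$\mathbb P[X_1+\dots+X_n\le x]\asymp x^n/n!.\tag{6}$$

A sensor that sees only ACK/NACK feedback faces the model of Section II with $S(n)\asymp\theta^n/n!$. Assumption 2 holds by a standard argument from reliability theory (cf. [13]). The $n$-fold convolution $\varphi_n$ is log-concave, so
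$$\varphi_{n+1}(x)/\varphi_n(x)=\mathbb E[\varphi_n(x-X_1)/\varphi_n(x)]$$
is nondecreasing in $x$. The accumulated sum, conditioned on being below $\theta$, therefore increases stochastically with $n$, and $g$ is nonincreasing.

Here $\alpha_c=\infty$ and $M\asymp e^{\theta\alpha}$. Condition (5) holds and $\kappa=\infty$. Theorems 1 and 3 give
$$\ln J^*\sim\theta\alpha,\qquad \ln J_\psi\sim2\theta\alpha,\qquad \chi_{\rm blind}=1.$$

**Table I.** Exponents with ACK/NACK feedback only.

| Link | $\kappa$ | $\lim\chi^*$ | $\chi_{\rm blind}$ |
|---|---|---|---|
| Two-level | $0$ | $1/2$ | $1/2$ |
| Erasure | $k_0-1$ | $1/2$ | $1-1/(2k_0)$ |
| Rayleigh | $\infty$ | $1/2$ | $1$ |
| Geometric-error | $\infty$ | $(55-2\sqrt2)/56$ | $1$ |

### B. With Channel State Information

Now let the sensor know the past gains. We set $X_0=\theta$ to account for the initial ACK. Fix an integer $W\ge2$. In a slot that follows a NACK and has age $q$, the policy $\pi_W$ starts a new packet exactly when
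$$\text{the sum of }X\text{ over the preceding }q-\lfloor q/W\rfloor\text{ slots is at most }\theta/W.$$
This rule does not involve $\alpha$.

**Theorem 5.** Under Assumption 1, on the Rayleigh channel above and with either combining scheme,
$$J_{\pi_W}(\alpha)\le Ce^{\theta_W\alpha}\quad\text{for all }\alpha>1,\qquad \theta_W=(1+1/W)(3W)^{2/W}\theta,$$
where $C$ depends on $W$. The infimum of $\limsup\chi_\pi$ over process-blind policies that use past gains equals $1/2$.

*Proof.* See Appendix F. ∎

**Remark 5.** The gains tell the sensor when almost all of the current outage has contributed almost nothing to decoding. The policy restarts only then, and so avoids the badly timed restarts of Remark 3.

## VII. Conclusions

On monotone links satisfying (5), optimal retransmission control reduces the MSE near the stability boundary to roughly the square root of the persistent policy's MSE. A sensor that knows only the link statistics and the acknowledgments loses a part of this gain that is fixed by the restart index. On Rayleigh fading it loses the whole gain in the exponent, and past channel gains recover it. The results are asymptotic. Time-correlated fading, non-monotone error probabilities and measurement-dependent policies are not covered.

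## Appendix A: Two Lemmas

**Lemma 1.** Under a ladder policy, $s_0$ is positive recurrent. The stationary age law satisfies $f(n)\le\Sigma(n)$ for $n\le b_1$, and
$$f(n)\le f(b_i)\,[S(n-b_i)+C\Sigma(n)],\qquad b_i<n\le b_{i+1}.\tag{7}$$
Here $b_{i+1}=\infty$ if $b_i$ is the top rung, and $C$ does not depend on the ladder.

*Proof.* Attempts numbered below $r_0$ fail surely, and a packet started at a rung has budget at least $r_0$. From any state, an attempt numbered at least $r_0$ is therefore made within $2r_0$ slots. It succeeds with probability at least $1-g(r_0)$. After this success, an attempt numbered exactly $r_0$ is made within $2r_0$ further slots.

So $s_0$ is reached within $4r_0$ slots with probability at least $(1-g(r_0))^2$, and its mean hitting time is uniformly bounded. Every excursion into $\{q\ge b_i\}$ begins at age $b_i$ and ends by the next visit to $s_0$. In stationarity, this gives $\mathbb P[q\ge b_i]\le Cf(b_i)$.

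If $q_k=n$, then a packet started in slot $k-n$, it was decoded at some attempt $r\le n$, and the next $n-r$ attempts failed. For $n\le b_1$ these failures belong to one packet, so $f(n)\le\Sigma(n)$. For $b_i<n\le b_{i+1}$ there are two cases.

- If $r\le b_i$, a packet started at age $b_i$ in slot $k-n+b_i$ and failed $n-b_i$ times. All such $r$ together contribute at most $f(b_i)S(n-b_i)$.
- If $r>b_i$, the decoded packet had budget above $b_i$, so it started at an age of at least $b_i$. The following $n-r$ failures belong to one packet. This $r$ contributes at most $Cf(b_i)p(r)S(n-r)$.

Adding the contributions gives (7). ∎

We record two bounds for use with this lemma. Since $p(r)\le S(r-1)$ and $I$ is convex,
$$\Sigma(n)\le n\,e^{-2I((n-1)/2)}.\tag{8}$$
If the top rung is $b=b(\alpha)$, then $M\le\alpha^b\le\alpha M$, and (3) and (7) give
$$J_\pi\le\alpha^b+f(b)\big[\alpha^bM+CM\,\mathbb E[\alpha^T]\big]\le\alpha M+C\alpha f(b)M^2.\tag{9}$$

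For an arbitrary policy, define
$$F_\pi(n)=\limsup_{K\to\infty}\frac1K\sum_{k\le K}\mathbb P[q_k\ge n].$$
By Markov's inequality, $F_\pi(n)\le\alpha^{-n}J_\pi(\alpha)$.

**Lemma 2.** For every policy, every $b\ge1$ and all $m\ge l\ge r_0$,
$$F_\pi(b)\le\frac{F_\pi(b+m)}{S(m)}+C\,\frac{F_\pi(2l+1)}{S(l)^2},\tag{10}$$
where $C=\mathbb E[T]/(1-g(r_0))$.

*Proof.* Call a packet *long* if its budget exceeds $m$. Suppose that slot $k$ carries a packet with budget $B\le m$ and $u<B$ earlier failures. By (2) and the convexity of $I$, slots $k,\dots,k+m-1$ all fail with conditional probability at least
$$\frac{S(B)}{S(u)}\,S(m+u-B)\ge S(m).$$
Therefore
$$\mathbb P[q_k\ge b]\le\frac{\mathbb P[q_{k+m}\ge b+m]}{S(m)}+\mathbb P[\text{slot }k\text{ carries a long packet}].$$

Let $y_k$ be the probability that a long packet starts in slot $k$. Given the history at its start, a packet occupies at most $\mathbb E[T]$ slots on average. The last term, summed over $k\le K$, is thus at most $\mathbb E[T]\sum_{k\le K}y_k$.

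A long packet is decoded at attempt $l+1$ with probability $p(l+1)\ge(1-g(r_0))S(l)$. The next $l$ attempts then fail with probability at least $S(l)$. Hence
$$\mathbb P[q_{k+2l+1}\ge2l+1]\ge y_k(1-g(r_0))S(l)^2.$$
Summing over $k\le K$, dividing by $K$ and taking upper limits proves (10). ∎

Put $\Psi(n)=-\ln\inf_\pi F_\pi(n)$. Proposition 1 gives $\Psi(n)\le I(n)$. Taking $m=n-b$ and $l=\lfloor n/2\rfloor$ in (10) gives
$$\Psi(n)\le\Psi(b)+\max\{I(n-b),\,2I(n/2)\}+C\tag{11}$$
for $n\ge2r_0$ and $1\le b\le n/2$.

Finally, define $\alpha_m=e^{-1/m}/g(m+1)$. These values are below $\alpha_c$ and tend to it. Monotonicity of $g$ gives $S(n)\le S(m)g(m+1)^{n-m}$ for all $n\ge0$. Thus
$$M(\alpha_m)\le\alpha_m^mS(m)\sum_{n\ge0}e^{-(n-m)/m}\le6m\,\alpha_m^mS(m).\tag{12}$$

## Appendix B: Proof of Theorem 1

*Step 1: sufficiency.* Since $I(x)/x$ is nondecreasing, (5) implies $I(\lambda x)\sim\lambda I(x)$, locally uniformly in $\lambda>0$. Use the single rung $b=b(\alpha)$. Lemma 1 and (8) give
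$$f(b)\le e^{-(1-o(1))I(b)}.$$

For every fixed integer $N\ge2$, we have $M\ge\alpha^{Nb}S(Nb)\ge M^NS(Nb)$. Hence $I(Nb)\ge(N-1)\ln M$. Since $I(Nb)\sim NI(b)$ and $N$ is arbitrary, $I(b)\ge(1-o(1))\ln M$.

So $f(b)\le M^{-1+o(1)}$, and (9) and (4) give $J_\pi\le M^{1+o(1)}$. Proposition 1 gives the matching lower bound.

*Step 2: the square-root law implies $\Psi\sim I$.* Assume $\chi^*\to1/2$, and fix $0<\delta\le1/3$. For large $n$, put $m=\lfloor n/(1+\delta)\rfloor$. Then $J^*(\alpha_m)\le M(\alpha_m)^{1+\delta}$. Markov's inequality and (12) give
$$e^{-\Psi(n)}\le\alpha_m^{-n}M(\alpha_m)^{1+\delta}\le(6mS(m))^{1+\delta}\le S(m).$$
The last inequality holds for large $m$ because $S$ decays at least exponentially. Thus
$$\Psi(n)\ge I(\lfloor n/(1+\delta)\rfloor)\quad\text{for all large }n.\tag{13}$$

Take $\delta=1/3$ and $n=4j$, and use (11) with $b=2j$. This gives $I(3j)\le3I(2j)+C$. Hence $I(1.45x)\le4I(x)$, and so $I(2x)\le16I(x)$, for all large $x$.

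By convexity, $I((1+t)x)\le(1+16t)I(x)$ for $0\le t\le1$ and large $x$. Now (13) gives $I(n)\le(1+32\delta)\Psi(n)$ for large $n$. Since $\delta$ is arbitrary and $\Psi\le I$, we obtain $\Psi\sim I$.

*Step 3: $\Psi\sim I$ implies (5).* We always have $I(2n)\ge2I(n)$. If (5) fails, there are $\zeta\in(0,1/4)$ and infinitely many even $n$ with $I(n/2)\le(1/2-\zeta)I(n)$.

For large such $n$, put $b=\lceil\zeta n\rceil$ and $\sigma=b/n\in[\zeta,2\zeta]$. Convexity gives
$$I(b)\le2\sigma I(n/2)\le\sigma(1-2\zeta)I(n),\qquad \max\{I(n-b),2I(n/2)\}\le(1-\sigma)I(n).$$
By (11), $\Psi(n)\le(1-2\zeta^2)I(n)+C$. This contradicts Step 2. ∎

## Appendix C: Proof of Theorem 2

Here $\alpha_c=\infty$, $0<s<1/2$ and $(1-s)^\nu=2^{1-\nu}$. Put
$$a_\nu=\frac{2^{1-\nu}}{1-s^\nu}\le1,\qquad d_\nu=\frac{(\nu-1)^{\nu-1}}{\nu^\nu}<1.$$
By (4), it suffices to show that $\ln J^*\sim(2-a_\nu d_\nu)\ln M$.

*Step 1: the scales.* Bounding the slope of the convex function $I$ by its secants shows that $I(n+1)-I(n)\sim\nu I(n)/n$. Let $m$ maximize $\alpha^nS(n)$, and put $\mu=\alpha^mS(m)$. Then $m\to\infty$ and
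$$\ln\alpha\sim\nu I(m)/m,\qquad \ln\mu\sim(\nu-1)I(m).$$
For large $\alpha$, the increments of $I$ beyond $2m$ exceed $1+\ln\alpha$. So $\mu\le M\le(2m+2)\mu$, and $\ln M\sim\ln\mu$. With $b=b(\alpha)$, it follows that
$$b\sim(1-1/\nu)m,\qquad I(b)\sim d_\nu\ln M.$$

*Step 2: lower bound.* Apply (11) with $\lfloor sn\rfloor$ in place of $b$:
$$\Psi(n)\le\Psi(\lfloor sn\rfloor)+(2^{1-\nu}+o(1))I(n).$$
The number $\bar a=\limsup\Psi/I\le1$ therefore satisfies $\bar a\le s^\nu\bar a+2^{1-\nu}$. Hence $\bar a\le a_\nu$.

Now use (10) with $b=b(\alpha)$ and $l=m$. By Markov's inequality and $\alpha^b\ge\mu$, every policy satisfies
$$e^{-\Psi(b)}\le J_\pi\Big(\frac1{\alpha^b\mu}+\frac C{\mu^2}\Big)\le\frac{(1+C)J_\pi}{\mu^2}.$$
Thus $\ln J^*\ge(2-a_\nu d_\nu-o(1))\ln M$.

*Step 3: upper bound.* Fix $N$ and take the rungs $\lfloor s^jb\rfloor$ for $0\le j\le N$. For large $\alpha$ they form a ladder. For consecutive rungs $n'<n$, (7) and (8) give
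$$f(n)\le f(n')\,e^{-(2^{1-\nu}-o(1))I(n)}.$$
Multiplying these $N$ bounds yields
$$-\ln f(b)\ge\big(a_\nu(1-s^{N\nu})-o(1)\big)I(b).$$
Insert this in (9). Since $a_\nu d_\nu<1$, the term $\alpha M$ does not affect the resulting exponent. Letting $\alpha\to\infty$ and then $N\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

*Step 1: links with finite index.* Let $\kappa<\infty$, and put $D(n)=I(2n)-2I(n)=(\kappa+o(1))\ln n$. Since $I(n)/n\to\ln(1/\Lambda)$, telescoping gives
$$n\ln(1/\Lambda)-I(n)=\sum_{j\ge0}2^{-j-1}D(2^jn)=(\kappa+o(1))\ln n.$$
So $\Lambda>0$, and the nondecreasing function $H(n)=S(n)/\Lambda^n$ equals $n^{\kappa+o(1)}$. With $\epsilon=1-\Lambda\alpha$, we obtain
$$M=\epsilon^{-1-\kappa+o(1)},\qquad J_\psi=\epsilon^{-2-2\kappa+o(1)}.\tag{14}$$

*Step 2: achievability.* For $\kappa=\infty$, use $\psi$. For $\kappa<\infty$, use the infinite ladder
$$b_{i+1}=\lfloor\Lambda^{-b_i/(\kappa+2)}\rfloor.$$
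Choose $b_1>r_0$ so large that $b_{i+1}\ge2b_i$ for all $i$, and $H(n)\le n^{\kappa+1}$ for $n\ge b_1$.

Let $b_i<n\le b_{i+1}$. Then $nH(n)\Lambda^{b_i}\le1$ and $\Sigma(n)\le n\Lambda^{n-1}H(n)^2$. With $G(n)=f(n)/\Lambda^n$, inequality (7) gives $G(n)\le CH(n)G(b_i)$. Iterating,
$$G(n)\le CH(n)\,G(b_1)\prod_{j=2}^iCH(b_j).$$

We have $H(n)H(b_i)\le n^{2\kappa+o(1)}$. Since $b_{i-1}=O(\ln n)$, there are $O(\ln\ln n)$ remaining factors, each bounded by a fixed power of $\ln n$. Hence $G(n)\le n^{2\kappa+o(1)}$. By (3), $J_\pi\le\epsilon^{-1-2\kappa-o(1)}$, and (14) gives the claimed exponent.

*Step 3: setting up the converse.* Fix any policy $\pi$. The *rate* of a sequence of events $E_k$ is the limit of $K^{-1}\sum_{k\le K}\mathbb P[E_k]$. By diagonal selection, choose one sequence of horizons $K$ along which the countably many rates used below all exist.

Let $f(n)$ and $F(n)$ be the rates of $\{q_k=n\}$ and $\{q_k\ge n\}$. By Fatou's lemma, for all $\alpha>1$,
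$$J_\pi\ge\sum_{n\ge1}\alpha^nf(n),\qquad J_\pi\ge(1-1/\alpha)\sum_{n\ge1}\alpha^nF(n).\tag{15}$$

Packet starts have rate at least $1/\mathbb E[T]$, because each packet occupies at most $\mathbb E[T]$ slots on average. Let $w_i$ be the rate of starts whose plan meets $[2^i,2^{i+1})$.

*Step 4: the case $\sum_iw_i<\infty$.* Choose $N=2^{i_0}$ with $\sum_{i\ge i_0}w_i\le1/(2\mathbb E[T])$. For every $n$, starts whose plan avoids $[N,N+n]$ then have rate at least $1/(2\mathbb E[T])$.

For such a start in slot $k$, let $j$ be the largest element of its plan below $N$, or zero if there is none. With probability at least $S(N)$, a packet with budget above $n$ starts in slot $k+j$. Each such packet is counted for at most $N$ values of $k$. So packets with budget above $n$ start at rate at least
$$y_0=\frac{S(N)}{2N\,\mathbb E[T]},$$
which does not depend on $n$.

By (2), the age $n$ slots after such a start equals $n$ with probability at least $\Sigma(n)$. Thus $f(n)\ge y_0\Sigma(n)$. By (15), $J_\pi\ge y_0\mathbb E[T]J_\psi$ for all $\alpha$, and so $\liminf\chi_\pi\ge1$.

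*Step 5: the case $\sum_iw_i=\infty$.* Now $w_i\ge i^{-2}$ for infinitely many $i$. Take a large such $i$ and put $N=2^i$.

Suppose first that $\kappa<\infty$. For $3N\le n\le4N$, (2) gives
$$F(n)\ge w_i\min_{N\le j<2N}S(j)S(n-j)\ge i^{-2}\Lambda^nH(N)^2.$$
At $\epsilon=1/N$, (15) then yields $J_\pi\ge N^{1+2\kappa-o(1)}$. By (14), $\limsup\chi_\pi\ge(1+2\kappa)/(2+2\kappa)$.

Suppose next that $\kappa=\infty$. For some $j\in[N,2N)$, starts whose plan contains $j$ have rate at least $i^{-2}/N\ge j^{-2}$. Hence $F(n)\ge j^{-2}S(j)S(n-j)$ for all $n\ge j$. At $\alpha=\alpha_j$, (15) and (12) give
$$J_\pi\ge(1-1/\alpha)\,j^{-2}\alpha^jS(j)\,M\ge\frac{M^2}{Cj^3}.$$

Put $l=\lfloor j/2\rfloor$. Since $S(2l)/S(l)\ge g(j+1)^l$,
$$M\ge\alpha_j^lS(l)\ge e^{-1}S(l)^2/S(2l).$$
Because $\kappa=\infty$, this shows that $\ln j=o(\ln M)$. Therefore $\limsup\chi_\pi\ge1$. ∎

## Appendix E: Proof of Theorem 4

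Put $\beta=1+\Lambda'-\Lambda$ and $\omega=(1-\Lambda')^2$. Since $\Lambda'/\Lambda>\beta>1$, we have $\gamma>1$.

From any state and under any policy, two consecutive successes lead to $s_0=(0,1)$, and they have probability at least $\omega$. So the age has geometric tails, uniformly in time and in the policy.

*Step 1: an approximate solution of the optimality equation.* For a function $V$ on the states, define
$$\begin{aligned}
Q_0V(u,q)&=q+(1-\Lambda')V(0,1)+\Lambda'V(1,q+1),\\
Q_1V(u,q)&=q+(1-\Lambda)V(0,u+1)+\Lambda V(u+1,q+1).
\end{aligned}$$
These correspond to a new packet and a retransmission. The Bellman operator is $\mathcal TV=Q_0V$ when $u=0$, and $\mathcal TV=\min\{Q_0V,Q_1V\}$ otherwise.

For $u\ge1$, let $d=q-u$ be the age at which the pending packet started, and let $\Delta=q-\beta d$. Set
$$\bar V(0,q)=\frac{\beta q}{1-\Lambda},\qquad \bar V(u,q)=\frac{\beta q+\min\{\Delta,0\}}{1-\Lambda}\quad(u\ge1).$$
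If $V-\bar V$ is bounded, substitution gives
$$Q_0V=\frac{\beta q}{1-\Lambda}+O(1),\qquad Q_1V-Q_0V=\Delta+\frac{\Lambda\min\{\Delta,0\}}{1-\Lambda}+O(1).\tag{16}$$
Hence $\mathcal TV-\bar V$ is also bounded.

*Step 2: the exact solution.* We use the standard span-contraction argument (cf. [14]). Let $V$ and $V'$ be at bounded distance from $\bar V$, and put $Z=V-V'$. Comparing each function under the other's minimizing actions gives
$$\omega Z(s_0)+(1-\omega)\inf Z\le\mathcal T^2V-\mathcal T^2V'\le\omega Z(s_0)+(1-\omega)\sup Z.$$
So $\mathcal T^2$ is a contraction on the complete space of such functions modulo constants. Its unique fixed point is also fixed by $\mathcal T$. This gives $V=\bar V+O(1)$ with $\mathcal TV=V+\bar q$ for a constant $\bar q$.

Since $V=O(q)$ and the mean age is uniformly bounded, telescoping shows that every policy has average age at least $\bar q$. A stationary deterministic policy $\pi$ has average age
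$$\bar q+\sum_s\varpi(s)\big[Q_{\pi(s)}V(s)-\mathcal TV(s)\big].$$
It is therefore delay-optimal exactly when it takes a minimizing action at every state reachable from $s_0$. By (16), such a policy abandons a packet started at age $d$ when the age reaches $\beta d+O(1)$.

*Step 3: the age law.* In a run of failures after a delivery of age $r$, packets start at ages $r=d_0<d_1<\cdots$ with $|d_{j+1}-\beta d_j|\le C$. Put $C'=C/(\beta-1)$. Then
$$d_{j+1}+C'\le\beta(d_j+C'),\qquad d_{j+1}-C'\ge\beta(d_j-C'),$$
and $d_j\ge2C'$ after a bounded number of steps. Thus $d_j\asymp\beta^jr$, and the number of starts at ages in $[r,n)$ is $\log_\beta(n/r)+O(1)$.

Each start multiplies the probability of the run by $\Lambda'/\Lambda=\beta^\gamma$. Hence
$$f(n)\asymp\sum_{r=1}^n\varpi(0,r)\,\Lambda^{n-r}(n/r)^\gamma.$$
We have $\varpi(0,1)\ge\omega$ and $\varpi(0,r)\le p(r)\le C\Lambda^r$. Since $\gamma>1$, it follows that $f(n)\asymp n^\gamma\Lambda^n$. By (3), $J_\pi\asymp\epsilon^{-1-\gamma}$, while Proposition 1 gives $J_\psi\asymp\epsilon^{-2}$. ∎

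## Appendix F: Proof of Theorem 5

Under any policy, $q_k>n$ whenever the sum of $X$ over the preceding $n$ slots is below $\theta$. So $J_\pi\ge\mathbb E[\alpha^T]$ still holds, and $\liminf\chi_\pi\ge1/2$. Since $\theta_W\to\theta$ as $W\to\infty$, it remains to prove the bound on $J_{\pi_W}$. Constants below may depend on $W$.

*Step 1: a packet started at age $d$ gets fewer than $W^Wd$ attempts.* Otherwise it is retransmitted at each of the ages $W^jd$, $1\le j\le W$. The test at age $W^jd$ examines the slots with ages $W^{j-1}d,\dots,W^jd-1$. These $W$ windows are disjoint and belong to this packet, and each has a sum above $\theta/W$. The packet would therefore have been decoded before the last of these retransmissions.

*Step 2: a recursion for the age tail.* Put $P_n=\sup_k\mathbb P[q_k\ge n]$ and $\theta'=(1+1/W)\theta$. Let $n\ge W$ and $m=\lfloor n/W\rfloor$.

On the event $q_k=n$, the last delivered packet started in slot $k-n$ and took some number $r$ of attempts. There are three cases.

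1. *A packet was abandoned between that delivery and slot $k-1$.* Let the last abandonment occur at age $d<n$. The slots from $k-n+\lfloor d/W\rfloor$ to $k-n+d-1$ have sum at most $\theta/W$. The later slots, up to $k-1$, have sum below $\theta$. So the last $n-m$ slots have sum at most $\theta'$.
2. *No packet was abandoned and $r\le m$.* The last $n-m$ slots then have sum below $\theta$.
3. *No packet was abandoned and $r>m$.* Then $r>n/W$, and Step 1 gives $q_{k-n}>n/W^{W+1}$. Moreover, the first $r-1$ slots and the last $n-r$ slots of the window each have sum below $\theta$.

In cases 1 and 2 we also have $q_{k-n+m}\ge m$, and this event is independent of the last $n-m$ gains. In case 3, $q_{k-n}$ is independent of the last $n$ gains. By (6) and the binomial theorem,
$$\mathbb P[q_k=n]\le CP_m\frac{(\theta')^{n-m}}{(n-m)!}+CP_{\lceil n/W^{W+1}\rceil}\frac{(2\theta)^{n-1}}{(n-1)!}.\tag{17}$$

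Now sum (17) over all ages from $n$ on. The sequence $P_n$ is nonincreasing, the map $n\mapsto n-\lfloor n/W\rfloor$ is nondecreasing and takes each value at most twice, and $\sum_{j\ge l}x^j/j!\le e^xx^l/l!$. So the right side of (17), with a larger $C$, also bounds $P_n$.

*Step 3: solving the recursion.* Bounding the $P$ factors on the right by one shows that $P_n\le e^{-n\ln n/C}$ for large $n$. Substituting this back, the second term of (17) is at most $C\theta^n/n!$.

Put $z_n=n!P_n/\theta_W^n$. We have $\binom nm\le(eW)^{n/W}$. Since $n-m\ge n/2$, we also have $(\theta'/\theta_W)^{n-m}\le(3W)^{-n/W}$. Therefore
$$z_n\le C(e/3)^{n/W}z_m+C.$$
For large $n$ the coefficient of $z_m$ is at most $1/2$, and $m<n$. By induction, $z_n$ is bounded. Finally,
$$J_{\pi_W}(\alpha)\le\sum_n\alpha^nP_n\le Ce^{\theta_W\alpha}.\qquad∎$$
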